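# One Leading Layer per Node Matches Any Multiplex Coupling up to a Polynomial Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**—Consensus over a multiplex network is often fastest under *cooperative* coupling, in which the layers influence one another. We show that this feedback can be removed at a polynomial cost, provided that the direction of influence is chosen node by node. Take any number of directed layers on $N$ nodes with in-strengths at most one, and any interlayer coupling that halves disagreement in time $\tau$. Then each node can be given one leading layer, which drives its other layers strongly and without feedback, so that disagreement halves in a time polynomial in $\tau$ and $\log N$. The consensus value may change. For undirected layers with a common coupling strength, that strength can also be left unchanged, at a cost polynomial in $\log N$ and in the number of interlayer exchanges needed for consensus. Examples with strong coupling show that the cost can be quadratic in $\tau$ and that it must depend on $N$. The underlying theorem says that a finite Markov decision process with a rapidly mixing randomized policy also has a deterministic policy that mixes rapidly in continuous time.

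## 1 Introduction

Many collective processes unfold over several networks at once. Their linear theory is built on supraLaplacian matrices, whose spectra explain why coupled layers can relax faster than any layer alone [1]. Directed layers can produce an optimum at intermediate coupling strength [2], [3], and merging two slowly mixing layers can produce a rapidly mixing one [4]. A recent review is [5].

Song and Taylor [6] made the *asymmetry* of interlayer coupling a design variable. They called a coupling cooperative if two layers influence each other, and non-cooperative if one directs the other. Their main question was which kind is optimal. They gave a sufficient condition for a cooperative optimum and applied it to teams in which each person is paired with an AI agent. In their model all nodes share one asymmetry parameter. Node-dependent couplings appear in [7], [8], and they suggest a sharper question. *Does fast consensus need feedback within each pair, or only different leaders in different pairs?*

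Under strong coupling, this asks whether convex combinations of Laplacian rows can be replaced by single rows without destroying fast mixing. Such a replacement is free when the goal is one hitting time or one reward [9], [10], or a Perron root [11]. Mixing imposes a requirement for every set of nodes, however. The classical theory can steer the whole network toward one node, but the resulting bound is proportional to $N$. Spectral selection theorems [12] concern sums of symmetric matrices, whereas selecting rows destroys reversibility and changes the stationary distribution. Rapid mixing is known for particular ensembles of random digraphs [13]. We know of no earlier bound for arbitrary layers that avoids a power of $N$.

Here we prove such a bound. For layers of bounded in-strength, every coupling can be replaced by one that is non-cooperative at every node, with a consensus time polynomial in the original time and in $\log N$. The layers are otherwise arbitrary, and their number does not enter the bound. In particular, consensus in polylogarithmic time never requires feedback between the layers of a node.

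Sec. 2 defines the model, and Sec. 3 shows what removing feedback can cost. Sec. 4 states the main results, which Sec. 5 interprets for human-AI teams. Sec. 6 discusses limitations. Proofs are in the appendices.

## 2 Model

We define node-dependent couplings (Sec. 2.1) and two measures of consensus speed (Sec. 2.2). Throughout, $N\ge2$ and $\ell=2+\ln N$. The symbols $c$ and $C$ denote positive absolute constants.

### 2.1 Multiplex Networks with Node-Dependent Coupling

There are $T$ layers on a set $V$ of $N$ nodes. The weight $A^{(t)}_{ij}\ge0$ is the influence of node $j$ on node $i$ in layer $t$. The Laplacian of that layer is $\mathbf L^{(t)}$, and
$$\Delta=\max_{i,t}\sum_{j\ne i}A^{(t)}_{ij}$$
is the largest in-strength. A *coupling* assigns to each node $i$ an arbitrary $T\times T$ directed Laplacian $\boldsymbol L^{\mathrm I}_i$. The states obey $\dot x=-\mathbb Lx$, where
$$(\mathbb Lx)_{it}=\sum_jL^{(t)}_{ij}x_{jt}+\sum_{t'}[\boldsymbol L_i^{\mathrm I}]_{tt'}\,x_{it'}. \tag{1}$$
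We also regard $-\mathbb L$ as the generator of a random walk on the pairs $(i,t)$.

Given a strength $\Omega>0$ and probability vectors $w_i\in\mathbb R^T$, write $\mathbb L(\Omega,w)$ for the system with
$$\boldsymbol L_i^{\mathrm I}=\Omega\,(I-\mathbf 1w_i^{\mathsf T}). \tag{2}$$
Its walker undergoes *exchanges* at rate $\Omega$. An exchange at node $i$ redraws the layer from $w_i$. The two-layer matrix $\mathbb L(\omega,\delta)$ of [6] has $\Omega=2\omega$ and $w_i=(\frac{1+\delta}2,\frac{1-\delta}2)$ for all $i$.

An *assignment* is a map $\sigma:V\to\{1,\dots,T\}$. We write $\mathbb L(\Omega,\sigma)$ when each $w_i$ is concentrated on $\sigma(i)$. At node $i$, layer $\sigma(i)$ then drives the other layers and receives nothing from them. For two layers, this means that each node has its own asymmetry $\delta_i\in\{-1,1\}$.

### 2.2 Consensus Times

Let $\operatorname{osc}x=\max x-\min x$. For a Laplacian $\mathbb L$, let $\rho(s)$ be the largest total variation distance between two rows of $e^{-s\mathbb L}$. Equivalently, $\rho(s)$ is the worst-case factor by which $\operatorname{osc}x$ contracts in time $s$. It is submultiplicative and bounds the moduli of the nontrivial eigenvalues of $e^{-s\mathbb L}$. The *consensus time* is
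$$\tau(\mathbb L)=\inf\{s:\rho(s)\le1/2\},$$
and so $\operatorname{Re}\lambda_2\ge(\ln2)/\tau(\mathbb L)$.

The *averaged consensus time* $D(\mathbb L)$ is the least $D$ such that
$$\operatorname{osc}x\le D\,\|\mathbb Lx\|_\infty\quad\text{for all real }x. \tag{3}$$
The average of a trajectory over $[0,s]$ then has oscillation at most $(D/s)\operatorname{osc}x(0)$. Since $\|x-e^{-\tau\mathbb L}x\|_\infty\le\tau\|\mathbb Lx\|_\infty$, we have $D(\mathbb L)\le4\tau(\mathbb L)$.

## 3 Effects of Removing Feedback

### 3.1 Simple Rules for Choosing Leaders Fail

Let two layers consist of the odd and the even edges of a long path. Any uniform cooperative coupling reaches consensus. If one layer leads everywhere, consensus fails, because that layer is disconnected. Choosing the leaders by independent fair coins also fails with high probability, because many adjacent pairs of leaders then listen only to each other.

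### 3.2 Losses That No Assignment Avoids

The following examples are verified in Appendix D.

**Proposition 3.1.** *For each $n\ge8$ there are two directed layers on $2n$ nodes, with $\Delta=1$, such that the following holds for all sufficiently large $\Omega$. The uniform coupling with $\delta=1-2/n$ has consensus time at most $Cn$, while every $\mathbb L(\Omega,\sigma)$ has consensus time at least $n^2/30$.*

**Proposition 3.2.** *For each large $N$ there are $N$ directed layers on $N$ nodes, with $\Delta\le1$, such that the following holds for all sufficiently large $\Omega$. The symmetric coupling $w_i=\mathbf 1/N$ has consensus time at most $1$, while every $\mathbb L(\Omega,\sigma)$ has consensus time at least $c\ln N/\ln\ln N$.*

A general bound for strong coupling must therefore be at least quadratic in the original time, and it must grow with $N$.

## 4 Theoretical Results

Sec. 4.1 allows the coupling to be strengthened, and Sec. 4.2 keeps its strength fixed. Both rest on the selection theorem in Sec. 4.3.

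### 4.1 Replacing an Arbitrary Coupling

**Theorem 4.1.** *Consider any number of directed or undirected layers. Suppose that some coupling in (1) has consensus time $\tau<\infty$, and put*
$$\kappa=C(1+\Delta\tau)^{36}\,\ell^{24}.$$
*Then there is an assignment $\sigma$ such that, for every $\Omega\ge\kappa\Delta$,*
$$\tau(\mathbb L(\Omega,\sigma))\le\frac\kappa\Delta
\qquad\text{and}\qquad
\operatorname{Re}\lambda_2(\mathbb L(\Omega,\sigma))\ge\frac{\Delta\ln2}{\kappa}.$$

The original coupling may have any strength and any asymmetry at each node. Thus the comparison includes the cooperative optima of [6] and the intermediate coupling optima of [2], [3].

### 4.2 Changing Only the Asymmetry

**Theorem 4.2.** *Consider any layers, any $\Omega>0$ and any $w$ with $D=D(\mathbb L(\Omega,w))<\infty$. There is an assignment $\sigma$, with $w_{i\sigma(i)}>0$ for every $i$, such that*
$$\Omega\,D(\mathbb L(\Omega,\sigma))\le C(1+\Omega D)^{18}\,\ell^{12}.$$
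*If the layers are undirected, then also*
$$\Omega\,\tau(\mathbb L(\Omega,\sigma))\le C(1+\Omega D)^{36}\,\ell^{26}.$$

These bounds do not involve $\Delta$. They depend on $\Omega D$, the number of exchanges per averaged consensus time. For the model of [6] there is a purely spectral version.

**Corollary 4.3.** *Consider two undirected layers, with $\omega>0$, $|\delta|<1$ and $\lambda=\lambda_2(\mathbb L(\omega,\delta))>0$. There are asymmetries $\delta_i\in\{-1,1\}$ for which the system with the same $\omega$ satisfies*
$$\operatorname{Re}\lambda_2\ \ge\ c\,\omega\,(\lambda/\omega)^{18}\,\ell^{-26}.$$

When $\lambda$ is comparable to $\omega$, as on the weak-coupling branch $\lambda=2\omega$, only a polylogarithmic factor is lost, however slow the layers are.

### 4.3 Selecting Rows of Stochastic Matrices

Let $P^{(1)},\dots,P^{(T)}$ be stochastic matrices on $V$. A *mixture* has rows $P(i,\cdot)=\sum_tw_{it}P^{(t)}(i,\cdot)$. An assignment gives the matrix with rows $P_\sigma(i,\cdot)=P^{(\sigma(i))}(i,\cdot)$. A *strategy* chooses $t$ before each step, using the past and auxiliary randomness, and then moves according to $P^{(t)}$. Write $d$ for total variation distance.

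**Theorem 4.4.** *Let $P$ be a mixture with stationary distribution $\pi$, and let $b\ge1$ be an integer. Assume the following.*

- *(H1) From every node, some strategy can be stopped after at most $b$ steps on average, at a node whose law is within $N^{-2}$ of $\pi$.*
- *(H2) $\sum_i\pi(i)\,d(P^b(i,\cdot),\pi)\le N^{-2}$.*

*Then some assignment satisfies $D(I-P_\sigma)\le Cb^9\ell^3$.*

Both hypotheses hold if every row of $P^b$ is within $N^{-2}$ of $\pi$. By Lemma B.1, the continuous-time chain with generator $P_\sigma-I$ then mixes in a time polynomial in $b$ and $\log N$.

The proof has two cases. If the walker can be steered quickly to a single node, dynamic programming supplies $\sigma$. Otherwise we run the mixture and freeze the last choice made at each node. The frozen walk has a long-run law from each starting node. An entropy bound shows that this law changes slowly along a typical path. Because steering is impossible, the laws at well-separated points of the path are also nearly independent. Together these facts force the laws into a few clusters, and we direct the network toward one of them.

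The freezing procedure is the tree-valued chain of Anantharam and Tsoucas [14], Aldous [15] and Broder [16], combined with Wilson's theorem [17]. The entropy estimate follows the approach of [18], [19]. Comparing a forest with a local modification of itself is in the spirit of Hutchcroft and Nachmias [20].

## 5 Application: Assigning Authority in Human-AI Teams

Following [6], let layer 1 be a social network and layer 2 a network of AI agents, with one agent per person. An assignment settles, for each pair, whether the person directs the agent or the agent directs the person. Suppose that in-strengths are bounded and that some pattern of mutual influence gives consensus in polylogarithmic time. By Theorem 4.1, so does a strongly coupled design in which each pair has exactly one member in charge. Neither network needs to be rewired.

Theorem 4.2 also respects existing restrictions. If a person is not influenced by their agent in the original design, then that person remains in charge in the new one. The two networks still affect each other as wholes, because people lead in some pairs and agents in others.

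## 6 Discussion

A uniform cooperative optimum combines two features: it uses several layers, and it has feedback within each node. Our results show that the second feature is dispensable up to a polynomial loss.

We do not control the consensus value, which is a weighted average whose weights depend on $\sigma$. The exponents are also far from the lower bounds. The best power of $\Delta\tau$ in Theorem 4.1 lies between 2 and 36, and our bound improves on steering toward one node only when $\Delta\tau$ is below a small power of $N$. It remains open whether $\min_\sigma D(I-P_\sigma)\le D(I-P)\,\ell^{C}$ for every mixture $P$.

## Appendix A: Derivation of Theorem 4.4

Fix the parameters
$$\varepsilon=\frac1{160},\quad a=\frac{\varepsilon^2}{8000\,b\ell},\quad M=80b,\quad n=\Big\lceil\frac{20Mb}{\varepsilon a}\Big\rceil,\quad z=\frac1{100\,bn},\quad\eta=\frac{\varepsilon z^2}{50}.$$
Then $z\le a/10$ and $Mb\le1/z$. Also $1/a=O(b\ell)$ and $1/z=O(b^4\ell)$.

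We use two geometric clocks, independent of everything else. For $j\ge0$,
$$\Pr(S\ge j)=(1-a)^j,\qquad \Pr(K\ge j)=(1-z)^j.$$
The *$\sigma$-walk* $X$ has transition matrix $P_\sigma$. Let $m_\sigma(x)$ be the law of $X_S$ when $X_0=x$, and define
$$h(x,r)=\max_\sigma\Pr{}_x(\text{the $\sigma$-walk visits $r$ by time }S).$$
In particular $h(x,x)=1$. If $\sigma$ and $\sigma'$ agree outside a set $U$, their walks can be coupled until they first visit $U$. Hence
$$d(m_\sigma(x),m_{\sigma'}(x))\le\sum_{r\in U}h(x,r). \tag{A.1}$$

### A.1 Steering

**Lemma A.1.** *Give each node a nonempty set of allowed layers, and let $G\subseteq V$.*

*(i) Suppose that from every node there is an attempt, using only allowed layers, that has mean duration at most $H_0$ and visits $G$ with probability at least $p$. Then some allowed assignment has mean hitting time of $G$ at most $H_0/p$ from every node.*

*(ii) Suppose that from every node the $\sigma$-walk has a stopping time of mean at most $H$ at which its law is within $1/4$ of a fixed law $\nu$. Then $D(I-P_\sigma)\le4H$.*

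*Proof.* Part (i) is classical [9]. Repeating attempts shows that the optimal mean hitting time $v$ is at most $H_0/p$. It vanishes on $G$ and satisfies $v(i)=1+\min_t(P^{(t)}v)(i)$ off $G$, where $t$ ranges over the allowed layers. Choose a minimizer at each node. By optional stopping, this assignment has mean hitting time at most $v$.

For (ii), optional stopping gives $|f(x)-\mathbb E_xf(X_\Theta)|\le H\|(I-P_\sigma)f\|_\infty$ at the stopping time $\Theta$. Any two stopped laws are within $1/2$ of each other. Thus $\operatorname{osc}f\le\frac12\operatorname{osc}f+2H\|(I-P_\sigma)f\|_\infty$. ∎

Let $r$ maximize $\sum_x\pi(x)h(x,r)$, and call the maximum $\eta_*$. We have $\eta_*\ge\max\pi\ge1/N\ge2N^{-2}$.

Suppose first that $\eta_*\ge\eta$. Run the strategy in (H1), and then use the assignment that attains $h(x,r)$ from the node $x$ reached. This attempt has mean duration at most $b+1/a$. It visits $r$ with probability at least $\eta_*-N^{-2}\ge\eta/2$. Lemma A.1, with $G=\{r\}$, gives
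$$D(I-P_\sigma)\le8(b+1/a)/\eta=O(b^9\ell^3).$$

For the rest of the proof we may therefore assume
$$\sum_x\pi(x)h(x,r)<\eta\quad\text{for every }r,\qquad\text{and hence}\qquad N^{-2}<\eta. \tag{A.2}$$

### A.2 The Long-Run Law Changes Slowly

For a sequence of nodes $\gamma$, let $B(\sigma,\gamma)$ be the maximum, over its subsequences $x_1,x_2,\dots$, of the number of $k$ with
$$d(m_\sigma(x_k),m_\sigma(x_{k+1}))>2\varepsilon.$$

**Lemma A.2.** *For every $\sigma$ and every starting node, $\mathbb E\,B(\sigma,(X_0,\dots,X_K))\le n/40$.*

*Proof.* Write $m=m_\sigma$, and let $\operatorname{Ent}$ denote Shannon entropy. For a bounded stopping time $\Theta$, put
$$\widetilde m=(1-a)^\Theta m(X_\Theta)+\sum_{j<\Theta}a(1-a)^j\,\mathbf e_{X_j},$$
where $\mathbf e_x$ is the point mass at $x$. The Markov property gives $\mathbb E_x\widetilde m=m(x)$. By Pinsker's inequality,
$$\operatorname{Ent}m(x)-\mathbb E\operatorname{Ent}\widetilde m=\mathbb E\,\mathrm{KL}(\widetilde m\,\|\,m(x))\ge2\,\mathbb E\,d(\widetilde m,m(x))^2.$$
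Concavity gives $\operatorname{Ent}\widetilde m\ge\operatorname{Ent}m(X_\Theta)-a\Theta\ln N$. Also $d(\widetilde m,m(X_\Theta))^2\le a\Theta$. Therefore
$$\mathbb E\,d(m(X_\Theta),m(x))^2\le\operatorname{Ent}m(x)-\mathbb E\operatorname{Ent}m(X_\Theta)+a\ell\,\mathbb E\Theta. \tag{A.3}$$

Mark time $0$. Thereafter, mark the first time at which $m(X_j)$ is farther than $\varepsilon$ from its value at the previous mark. Let $J$ count the marks in $[1,K]$. Any change larger than $2\varepsilon$ between two times requires a mark after the first and no later than the second. So $B\le J$.

Condition on $K$ and sum (A.3) over successive marks, truncated at $K$. The entropies telescope, and we obtain
$$\varepsilon^2\,\mathbb EJ\le\ln N+a\ell/z\le2a\ell/z=\varepsilon^2n/40.\qquad∎$$

### A.3 Freezing the Last Choice

The *mixed walk* $Y$, when at node $i$, draws a layer $t$ from $w_i$ and moves according to $P^{(t)}$. We record the layers drawn as part of its trajectory. For a finite trajectory $Z$, let $\sigma[Z]$ give each visited node the layer drawn at its last visit, and agree with $\sigma$ elsewhere. Let $\operatorname{LE}$ denote chronological loop erasure.

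**Lemma A.3.** *There is a law $\mu$ on assignments with the following property for every starting node $y$. Let $\sigma\sim\mu$, let $Y$ be an independent mixed walk from $y$, and let $X$ be the $\sigma$-walk from $y$. Then*
$$\big(\sigma[Y_{0..K}],\ \operatorname{LE}(Y_{0..K})\big)\ \overset{\mathrm{law}}=\ \big(\sigma,\ \operatorname{LE}(X_{0..K})\big).$$

*Proof.* Add a state $\dagger$. For each layer $t$, introduce an arrow $i\to j$ with label $t$ and weight $(1-z)w_{it}P^{(t)}(i,j)$. Introduce also an arrow $i\to\dagger$ with label $t$ and weight $zw_{it}$. Let $F$ be a random spanning tree directed toward $\dagger$, with probability proportional to the product of its weights. Let $\mu$ be the law of its labels.

Now add an arrow $\dagger\to y$ of weight one, and consider spanning trees with an arbitrary root. In one step of the chain of [14]–[16], the root draws an outgoing arrow. The head of that arrow becomes the new root and loses its own outgoing arrow.

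The product weight is stationary for this chain. Indeed, the transitions into a tree with root $r$ correspond bijectively to the arrows $e$ leaving $r$: add $e$, and delete the arrow entering $r$ on the resulting cycle. The corresponding flux is the weight of the tree times the weight of $e$, and the weights of the arrows $e$ sum to one.

Consequently the first-return chain on trees rooted at $\dagger$ preserves the law of $F$. One such return runs the walk $Y_{0..K}$ and replaces the arrow of each visited node by its last exit. The new tree has labels $\sigma[Y_{0..K}]$, and its path from $y$ is $\operatorname{LE}(Y_{0..K})$.

On the other hand, given its labels $\sigma$, the tree $F$ is the weighted spanning tree of the killed $\sigma$-walk. Wilson's theorem [17] states that the path from a given vertex to the root of such a tree is distributed as the loop erasure of the walk from that vertex. Comparing the two descriptions proves the lemma. ∎

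### A.4 A Few Laws Cover a Typical Path

A *block* is a trajectory of the mixed walk over $3b$ consecutive times, started from $\pi$. Its *middle* consists of the central $b$ times. For a block $Z$, define the list of $b$ laws
$$\Lambda(\sigma,Z)=\big(m_{\sigma[Z]}(Z_j):\ j\text{ in the middle of }Z\big).$$
Take auxiliary blocks $Z^1,\dots,Z^M$, independent of each other and of everything else. Put
$$\mathcal N(\sigma)=\bigcup_{q=1}^M\Lambda(\sigma,Z^q).$$
Call a node $x$ *covered for $\sigma$* if $m_\sigma(x)$ is within $6\varepsilon$ of a member of $\mathcal N(\sigma)$.

**Lemma A.4.** *Assume (A.2). Let $\sigma\sim\mu$, and start the $\sigma$-walk from an independent sample of $\pi$. With probability at least $0.6$, it visits at least $n/2$ distinct covered nodes by time $K$.*

*Proof.* Let $Y$ be a stationary mixed walk independent of $\sigma$, defined for all nonnegative times. Put $\sigma'=\sigma[Y_{0..K}]$ and $\gamma=\operatorname{LE}(Y_{0..K})$. By Lemma A.3, it suffices to find $n/2$ nodes of $\gamma$ that are covered for $\sigma'$.

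For $1\le k\le n+1$, let $W_k$ be the block of $Y$ on the time interval $[4kb-b,\,4kb+2b)$. We identify four events, each of which fails with probability at most $0.1$.

*(a) All these blocks end by time $K$.* This fails with probability at most $4b(n+2)z\le0.1$.

*(b) $B(\sigma',\gamma)\le n/4$.* A loop erasure is a subsequence of its walk. So the bound follows from Lemmas A.2 and A.3 and Markov's inequality.

*(c) The following sum is at most $\varepsilon$:*
$$\Xi=\sum_{\substack{j,j'\le K\\|j-j'|\ge b}}h(Y_j,Y_{j'})+\sum_{q=1}^M\ \sum_{j\text{ middle}}\ \sum_{j'\le K}h(Z^q_j,Y_{j'}).$$
By (H2), two positions at lag at least $b$ have joint law within $N^{-2}$ of $\pi\otimes\pi$. By (A.2), each term of the first sum thus has mean at most $2\eta$. Each term of the second has mean at most $\eta$. Since $\mathbb E(K+1)^2\le2/z^2$,
$$\mathbb E\,\Xi\le4\eta/z^2+Mb\,\eta/z\le\varepsilon/10.$$

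*(d) At most $n/4$ indices $k\le n$ are exceptional.* Say that a block $Z$ *matches* a law if $\Lambda(\sigma,Z)$ has a member within $4\varepsilon$ of it. Call $k$ *exceptional* if some member of $\Lambda(\sigma,W_k)$ is matched by $W_{k+1}$ but by none of the auxiliary blocks.

By (H2), the pair $(W_k,W_{k+1})$ is within $N^{-2}$ in law of an independent pair. For a fixed law and $M+1$ independent blocks, a specified block is the only match with probability at most $1/(M+1)$. Hence $k$ is exceptional with probability at most
$$b/(M+1)+N^{-2}\le1/40,$$
and Markov's inequality applies.

Suppose now that (a)–(d) hold. Since $h(x,x)=1$, event (c) excludes any return to a node after $b$ or more steps. The last-visit times of consecutive nodes of $\gamma$ therefore differ by at most $b$. The first of these times is less than $b$, and the final one is $K$. So the middle of each $W_k$ contains such a time. Call the corresponding node $x_k$. The nodes $x_k$ are distinct and occur in order along $\gamma$.

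The assignments $\sigma'$ and $\sigma[W_k]$ differ only at nodes visited at times outside $W_k$. These times are at least $b$ away from its middle. By (A.1) and (c),
$$d\big(m_{\sigma'}(x_k),\,m_{\sigma[W_k]}(x_k)\big)\le\varepsilon. \tag{A.4}$$
Likewise, corresponding members of $\Lambda(\sigma,Z^q)$ and $\Lambda(\sigma',Z^q)$ are within $\varepsilon$.

By (b) and (d), at least $n/2$ indices $k\le n$ are not exceptional and satisfy $d(m_{\sigma'}(x_k),m_{\sigma'}(x_{k+1}))\le2\varepsilon$. For such a $k$, (A.4) shows that $W_{k+1}$ matches $m_{\sigma[W_k]}(x_k)$. Some auxiliary block must then match it too. Thus $m_{\sigma'}(x_k)$ is within $\varepsilon+4\varepsilon+\varepsilon$ of a member of $\mathcal N(\sigma')$. ∎

### A.5 Directing the Network toward One Cluster

For $\nu\in\mathcal N(\sigma)$, define
$$G_\nu=\{x:d(m_\sigma(x),\nu)\le6\varepsilon\},\qquad u_\nu(x)=\Pr{}_x(X\text{ visits }G_\nu\text{ by time }K).$$
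Call $\nu$ *recurrent* if $\mathbb E_xu_\nu(X_S)\ge1-\varepsilon$ for some $x\in G_\nu$.

Suppose that $\nu$ is not recurrent and $G_\nu$ is nonempty. Let $v$ be the largest expected number of visits to $G_\nu$ by time $K$, over all starting nodes. The maximum is attained in $G_\nu$. Splitting the visits at time $S$ gives $v\le1/a+(1-\varepsilon)v$, so $v\le1/(\varepsilon a)$.

The expected number of visits to all sets $G_\nu$ with $\nu$ not recurrent is therefore at most $Mb/(\varepsilon a)\le n/20$. It reaches $n/2$ with probability at most $0.1$. By Lemma A.4, the walk visits some $G_\nu$ with $\nu$ recurrent with probability at least $1/2$.

We can thus fix $\sigma$ and a recurrent $\nu$ such that, writing $G=G_\nu$ and $u=u_\nu$,
$$\sum_x\pi(x)u(x)\ge\frac1{2Mb}. \tag{A.5}$$
Put $U=\{x:u(x)\ge1/2\}$, which contains $G$. Allow only the layer $\sigma(i)$ at nodes $i\in U$, and allow all layers elsewhere.

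*An allowed assignment reaches $G$ quickly.* Run the strategy in (H1) and then the $\sigma$-walk for $K$ steps. By (A.5) and (A.2), this visits $G$ with probability at least
$$1/(2Mb)-N^{-2}\ge1/(4Mb).$$
Modify the procedure so that, on first visiting $U$, it follows $\sigma$ for a fresh clock $K$ and then stops. This attempt uses only allowed layers. It has mean duration at most $b+2/z\le3/z$, and it visits $G$ with probability at least $1/(8Mb)$. Lemma A.1(i) gives an allowed assignment $\sigma^*$ that hits $G$ in mean time at most $24Mb/z$ from every node.

*The long-run laws from $G$ survive the change.* The laws $m_\sigma(x)$ with $x\in G$ are within $12\varepsilon$ of each other. Since $\nu$ is recurrent, the $\sigma$-walk satisfies
$$\mathbb E_xu(X_S)\ge1-13\varepsilon\qquad(x\in G).$$
For $x'\notin U$, the inequality $u(x')\ge\mathbb E_{x'}[(1-z)^Su(X_S)]$ gives
$$\mathbb E_{x'}u(X_S)\le1/2+z/a\le0.6.$$
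The clock $S$ is memoryless. So from $x\in G$ the $\sigma$-walk leaves $U$ by time $S$ with probability at most $13\varepsilon/0.4\le33\varepsilon$. As $\sigma^*=\sigma$ on $U$, it follows that
$$d(m_{\sigma^*}(x),\nu)\le39\varepsilon<1/4\qquad(x\in G).$$

Stop the $\sigma^*$-walk $S$ steps after it first visits $G$. Lemma A.1(ii) yields
$$D(I-P_{\sigma^*})\le4(24Mb/z+1/a)=O(b^6\ell).$$
This proves Theorem 4.4. ∎

## Appendix B: Derivation of Theorem 4.1

**Lemma B.1.** *Let $P$ be stochastic and $D=D(I-P)<\infty$. Then*
$$\operatorname{osc}\big(e^{-s(I-P)}f\big)\le\frac{D}{2\sqrt s}\operatorname{osc}f,\qquad
\operatorname{osc}\Big(\big(\tfrac{I+P}2\big)^kf\Big)\le\frac D{\sqrt k}\operatorname{osc}f.$$

*Proof.* Center $f$ so that $\|f\|_\infty=\frac12\operatorname{osc}f$. Expanding in powers of $P$ gives
$$\|(I-P)e^{-s(I-P)}\|_\infty\le\frac{\mathbb E|\mathrm{Poisson}(s)-s|}{s}\le s^{-1/2}$$
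and
$$\big\|(I-P)\big(\tfrac{I+P}2\big)^k\big\|_\infty\le2\max_j\binom kj2^{-k}\le2k^{-1/2}.$$
Now apply (3). ∎

Let $\mathbf L_w$ have $i$th row $\sum_tw_{it}\mathbf L^{(t)}(i,\cdot)$, and define $\mathbf L_\sigma$ similarly. The next lemma is a node-dependent form of the strong-coupling limit in [6].

**Lemma B.2.** *The values of $\rho(s)$ for $\mathbb L(\Omega,w)$ and $\mathbf L_w$ differ by at most*
$$2\big[(2+\Delta s)\Delta/\Omega+e^{-\Omega s}\big].$$

*Proof.* Generate intralayer moves from the matrices $I-\mathbf L^{(t)}/\Delta$ at the ticks of a rate-$\Delta$ Poisson clock. List the ticks and exchanges in $[0,s]$ in order. Except with probability at most the bracketed quantity, this list begins and ends with an exchange and has no two consecutive ticks. On that event the node follows the walk of $\mathbf L_w$, and the final layer is drawn from $w_i$ at the final node $i$. Appending such a layer does not change total variation distances. ∎

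*Proof of Theorem 4.1.* Since $\tau<\infty$, we have $\Delta>0$. Put $P^{(t)}=I-\mathbf L^{(t)}/(2\Delta)$. Let $\Pi$ be the stationary law of the given multiplex walk, and let $\pi$ be its node marginal. Set $w_{it}=\Pi(i,t)/\pi(i)$, with an arbitrary choice where $\pi(i)=0$. Summing the stationarity equations over the layers shows that $\pi$ is stationary for the resulting mixture $P$.

Generate the intralayer moves of the multiplex walk by a clock of rate $2\Delta$. Its layer at each tick defines a strategy. At time $\lceil2\log_2N\rceil\tau$ its node has law within $N^{-2}$ of $\pi$, and the mean number of ticks is $O(\Delta\tau\ell)$. This gives (H1).

For (H2) we use the projection argument of [21]. For $A\subset V$ with $0<\pi(A)\le1/2$, let $q$ be the stationary probability that the node is in $A$ at time $0$ and outside $A$ at time $\tau$. Since $\rho(\tau)\le1/2$,
$$1-\frac q{\pi(A)}-\frac q{1-\pi(A)}\le\frac12,$$
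and so $q\ge\pi(A)/4$. Counting exits from $A$ gives
$$q\le2\Delta\tau\,Q(A),\qquad Q(A)=\sum_{i\in A,\ j\notin A}\pi(i)P(i,j).$$
The conductance $\Phi=\min_AQ(A)/\pi(A)$ is therefore at least $1/(8\Delta\tau)$.

Every chain with holding probabilities at least $1/2$, reversible or not, satisfies
$$d(P^k(i,\cdot),\pi)\le\pi(i)^{-1/2}e^{-k\Phi^2/4}$$
on the support of $\pi$ [22], [23]. Since $\sum_i\sqrt{\pi(i)}\le\sqrt N$, both hypotheses hold with $b=O((1+\Delta\tau)^2\ell)$. If $\pi$ is a point mass, (H2) is immediate.

Theorem 4.4 now gives $\sigma$ with
$$1\le D:=D(I-P_\sigma)\le C(1+\Delta\tau)^{18}\ell^{12}.$$
We have $\mathbf L_\sigma=2\Delta(I-P_\sigma)$. By Lemma B.1, this Laplacian has $\rho(s)\le1/4$ at $s=2D^2/\Delta$. For $\Omega\ge100\Delta D^2$, Lemma B.2 then gives $\rho(s)\le1/2$ for $\mathbb L(\Omega,\sigma)$. ∎

## Appendix C: Derivation of Theorem 4.2 and Corollary 4.3

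Between exchanges, a walker in layer $t$ moves according to the stochastic matrix
$$R^{(t)}=\Omega\,(\Omega I+\mathbf L^{(t)})^{-1}.$$
Let $R_w$ be the mixture of these matrices with weights $w$.

**Lemma C.1.** *For every $w$,*
$$D(I-R_w)\le\Omega D(\mathbb L(\Omega,w))+2,\qquad \Omega D(\mathbb L(\Omega,w))\le D(I-R_w)+2.$$

*Proof.* Given $f$, define $x_{it}=(R^{(t)}f)_i$. Then
$$(\mathbb Lx)_{it}=\Omega\,(f-R_wf)_i. \tag{C.1}$$
Moreover $\operatorname{osc}(R_wf)\le\operatorname{osc}x$. Hence $\operatorname{osc}f\le\operatorname{osc}x+2\|f-R_wf\|_\infty$, which proves the first bound.

Conversely, given $x$, put $g=\mathbb Lx$ and $f_i=\sum_tw_{it}x_{it}$. Then $x_{\cdot t}=R^{(t)}(f+g_{\cdot t}/\Omega)$. It follows that $\|f-R_wf\|_\infty\le\|g\|_\infty/\Omega$ and $\operatorname{osc}x\le\operatorname{osc}f+2\|g\|_\infty/\Omega$. ∎

**Lemma C.2.** *If the layers are undirected, then $\mathbb L=\mathbb L(\Omega,\sigma)$ satisfies*
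$$\Omega\,\tau(\mathbb L)\le C\,(1+\ell\,\Omega D(\mathbb L))^2.$$

*Proof.* We first show that the time between exchanges can be perturbed without changing the next node. Let $p_s$ be a row of $e^{-s\mathbf L^{(t)}}$, and put $E_s=\langle\sqrt{p_s},\mathbf L^{(t)}\sqrt{p_s}\rangle$. The inequality
$$(\alpha-\beta)(\ln\alpha-\ln\beta)\ge4(\sqrt\alpha-\sqrt\beta)^2$$
gives $\frac{d}{ds}\operatorname{Ent}p_s\ge4E_s$. Hence $\int_0^\infty E_s\,ds\le\frac14\ln N$.

Let $0<\zeta\le1/(32\Omega\ell)$. By symmetry of the layer and Cauchy–Schwarz,
$$\|p_{s+\zeta}-p_s\|_1\le\sum_{j,j'}e^{-\zeta\mathbf L^{(t)}}(j,j')\,|p_s(j)-p_s(j')|\le2\sqrt{2\zeta E_s}.$$
Consequently
$$\int_0^\infty\Omega e^{-\Omega s}\|p_{s+\zeta}-p_s\|_1\,ds\le\sqrt{2\zeta\Omega\ln N}\le1/4.$$

The time to the next exchange and the node where it occurs have joint density $k(s,j)=\Omega e^{-\Omega s}p_s(j)$. By the last bound, $\min\{k(s,j),k(s+\zeta,j)\}$ has total mass at least $1/2$. Scale it to a density $k_0$ of mass $1/4$, extended by zero to negative times.

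We now use Mineka's coupling [24]. Two copies move to the same node $j$. With density $k_0$ their durations are $(s,s+\zeta)$, and with density $k_0$ they are $(s+\zeta,s)$. With the remaining density $k(s,j)-k_0(s,j)-k_0(s-\zeta,j)\ge0$, the durations are equal.

Start two walkers from the same state, one of them $\zeta$ earlier. The difference between their exchange times is $\zeta$ times a lazy simple random walk started at $1$. Once it vanishes, let them move together. This fails to happen within $q$ exchanges with probability $O(q^{-1/2})$. For $q=\lfloor\Omega s/2\rfloor\ge1$, the $q$th exchange occurs after time $s$ with probability $O(1/q)$.

Thus the laws at times $s$ and $s+\zeta$ are within $C/\sqrt{\Omega s}$. Summing over short shifts, the laws at times $s$ and $s+v$ are within $C(1+\Omega\ell v)/\sqrt{\Omega s}$.

Let $\bar x$ be the average of a trajectory over $[s,s+4D(\mathbb L)]$. By (3), $\operatorname{osc}\bar x\le\frac14\operatorname{osc}x(0)$. For $\Omega s=C(1+\ell\Omega D(\mathbb L))^2$ with $C$ large, we also have $\|\bar x-x(s)\|_\infty\le\frac18\operatorname{osc}x(0)$. Hence $\operatorname{osc}x(s)\le\frac12\operatorname{osc}x(0)$. ∎

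*Proof of Theorem 4.2.* Put $P^{(t)}=(I+R^{(t)})/2$. Wherever $w_{it}=0$, replace row $i$ of $P^{(t)}$ by the row of a layer with positive weight at $i$. The mixture is unchanged, and every selection of rows now comes from an assignment supported on $w$.

By Lemmas C.1 and B.1, every row of the $b$th power of this mixture is within $N^{-2}$ of stationarity for some $b=O((1+\Omega D)^2\ell)$. Theorem 4.4 gives
$$D(I-R_\sigma)\le C(1+\Omega D)^{18}\ell^{12}.$$
Lemma C.1 yields the first claim, and Lemma C.2 yields the second. ∎

*Proof of Corollary 4.3.* Here $\Omega=2\omega$, and the weights $w_t>0$ do not depend on the node. The matrix $\mathbb L$ is self-adjoint for $\langle x,y\rangle_w=\sum_{i,t}w_tx_{it}y_{it}$. It has $\Omega$ as an eigenvalue, so $\lambda\le\Omega$. The matrix $R_w$ is symmetric and positive definite.

Suppose that $R_wf=\theta f$ with $f\perp\mathbf 1$, and put $x_{it}=(R^{(t)}f)_i$. Then $x$ is orthogonal to the constants, and convexity gives $\|x\|_w^2\ge\theta^2\|f\|_2^2$. By (C.1),
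$$\lambda\theta^2\|f\|_2^2\le\langle x,\mathbb Lx\rangle_w=\Omega\,\theta(1-\theta)\|f\|_2^2.$$
So $\theta\le\Omega/(\Omega+\lambda)$. Theorem 4.4 therefore applies to the matrices $R^{(t)}$ with $b=O(\ell\,\Omega/\lambda)$. Lemmas C.1 and C.2 give
$$\Omega\,\tau(\mathbb L(\Omega,\sigma))\le C(\Omega/\lambda)^{18}\ell^{26},$$
and $\operatorname{Re}\lambda_2\ge(\ln2)/\tau$ completes the proof. ∎

## Appendix D: Verification of the Examples in Sec. 3.2

By Lemma B.2, it suffices to show that $\rho$ is strictly below or strictly above $1/2$, at the stated times, for $\mathbf L_w$ and $\mathbf L_\sigma$.

*Proof of Proposition 3.1.* Use the nodes $0,\dots,2n-1$ and unit weights. In layer 1, node $i$ listens to $i+1$ modulo $2n$. In layer 2, it listens to $i+1$ if $i<n$, and to $0$ otherwise.

Every $\mathbf L_\sigma$ has a closed directed cycle of length $k>n$. It therefore has the eigenvalue $1-e^{2\pi\mathrm i/k}$. Hence $\rho(s)\ge e^{-2\pi^2s/n^2}$, which exceeds $1/2$ at $s=n^2/30$.

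For $w=(1-1/n,1/n)$, consider the jump chain of $\mathbf L_w$. It reaches $0$ within $2n$ steps. Its return time to $0$ takes each value in $\{n+1,\dots,2n\}$ with probability at least $1/(en)$. A sum of eight return times thus takes each integer value in $[10n,14n]$ with probability at least $c/n$.

From any start, the ninth visit to $0$ therefore occurs at each step in $[12n,14n]$ with probability at least $c/n$. Any two starts can be coupled by step $14n$ with probability at least $c$. Repeating this, with a common Poisson clock for the jumps, gives $\rho(Cn)\le1/4$. ∎

*Proof of Proposition 3.2.* Let $V=\mathbb Z_N$ and $g=\lfloor\ln N/\ln\ln N\rfloor$. Give each node $i$ a list $S_i$ of $g$ independent uniform nodes. In layer $t\in\mathbb Z_N$, node $i$ listens with weight $1/g$ to each entry of $S_i+t$. Uniform weights give $\mathbf L_w=I-\mathbf 1\mathbf 1^{\mathsf T}/N$, for which $\rho(1)=e^{-1}$.

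We claim that the lists can be chosen so that
$$\Big|\bigcup_{i\in A}(S_i+\sigma(i))\Big|\ge(g-5)|A|\quad\text{for all $\sigma$ and all $A$ with }g|A|\le\sqrt N. \tag{D.1}$$
For $|A|=k$, there are at most $N^{2k}$ choices of $A$ and $\sigma|_A$. Failure requires at least $5k$ repetitions among $gk$ independent uniform draws. This has probability at most $2^{gk}N^{-5k/2}$. Since $2^g=N^{o(1)}$, the union bound tends to zero.

Fix such lists and any $\sigma$, and put $q=\lfloor g/100\rfloor$. Let $A$ contain the nodes reachable from $0$ or $1$ in at most $q$ steps. For large $N$ we have $g|A|\le4g^{q+1}\le\sqrt N$. By (D.1) and Hall's theorem, the nodes of $A$ have pairwise disjoint sets of $g-5$ successors. Remove $0$ and $1$ from these sets, and call a step from a node into its own set *private*.

Every node has at most one private predecessor, and $0$ and $1$ have none. So the sets reachable by private steps from $0$ and from $1$ are disjoint. By time $q/20$, a walker has made at most $q$ steps, all private, except with probability at most $1/20+7q/g\le0.12$. Hence $\rho(q/20)\ge0.76$. ∎
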